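\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Achievability Proof for\\ Universal Unequal Error Protection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moeini and Guill\'en i F\`abregas obtained an error exponent for one special message over a finite-alphabet discrete memoryless channel, using a decoder that ignores the channel law and recovers the other messages reliably.
Their theorem applies when the rate and a decoding threshold are both below the mutual information of the chosen input distribution.
We give a shorter proof of the full theorem with a different code and decoder.
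A one-sided condition on symbol counts bounds the likelihood of the special codeword pointwise by a product measure.
One elementary inequality then controls both the loss of the special message and confusion among the ordinary ones.
The special-message bound holds for every codebook, and zero transition probabilities are allowed.
\end{abstract}

\section{Introduction}

In the message-wise unequal error protection problem of Borade, Nakibo\u{g}lu and Zheng~\cite{BNZ}, one message of a code, such as an alarm, must be missed far less often than the others.

Let $W$ be a discrete memoryless channel (DMC) from a finite set $\mcl X$ to a finite set $\mcl Y$.
A code of length $n$ and rate $R>0$ has codewords $\bs x_1,\dots,\bs x_{\mathrm M_n}$, where $\mathrm M_n=\lceil e^{nR}\rceil$.
Message $1$ is \emph{special} and the rest are \emph{ordinary}.
With $M$ the message sent and $\hat M$ the decoder's output, put
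\begin{align}
 p_{\mathrm s}&\triangleq\mathbb P[\hat M\ne1\mid M=1],\\
 p_{\mathrm o}&\triangleq\frac1{\mathrm M_n-1}\sum_{m\ge2}\mathbb P[\hat M\ne m\mid M=m].
\end{align}
The aim is to make $E_{\mathrm s}\triangleq\liminf_{n}-\frac1n\log p_{\mathrm s}$ large subject to $p_{\mathrm o}\to0$.

For a known channel, the best exponent was found in~\cite{BNZ} at capacity and in~\cite{Borade,WCCW} at lower rates.
Moeini and Guill\'en i F\`abregas~\cite{MG} gave an achievable exponent for a decoding rule that does not use $W$, and theirs is the only proof of that result we know.
Their ordinary codewords have constant composition in each of several subblocks.
Their decoder tests whether the subblocks of the output have nearly equal types, applies a threshold to the empirical mutual information, and then runs maximum mutual information (MMI) decoding.
The first test is analyzed by a large-deviations estimate, which leads to a constrained minimization over tuples of output distributions and a limit as the constraint tightens.

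In this work, we prove the same theorem without that analysis.
We keep from~\cite{MG} the plan of combining a test for the special codeword with a mutual information threshold, but we change the test.
The new test puts lower bounds on the joint symbol counts of $\bs x_1$ and the output $\bs y$.
These counts are the exponents in the product $W^n(\bs y|\bs x_1)$, so substituting the lower bounds dominates this likelihood by a multiple of an i.i.d.\ law.
Missing the special message thereby reduces to the event that a fixed word looks correlated with i.i.d.\ noise, which has to be bounded for the ordinary messages anyway.

The resulting bound holds for every codebook, so we need not select a code for two error criteria at once.
The proof also needs no subblocks, rounding of compositions, sizes of type classes, or MMI comparison between codewords.
It uses the polynomial bound on the number of types, nonnegativity of divergence, continuity of mutual information, and Hoeffding's inequality.

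The other ingredients are known.
Threshold decoding of random codes goes back to Shannon~\cite{Shannon}; see~\cite{WMT} for a recent use of universal threshold tests to build codes.
Inequality~\eqref{eq:key} below is a standard estimate of the method of types~\cite[Ch.~2]{CK}.
Our test is a one-sided relative of the robust typicality of Orlitsky and Roche~\cite{OR}.
The quantity $\widehat{\mcl J}_\alpha$ in the exponent is the \emph{umlaut information} of Girardi et al.~\cite{Umlaut}, who express it through a geometric mean and identify it as the Stein exponent of an independence test in which $W$ is known.

\emph{Notation:}
Logarithms are natural, $[t]^+=\max\{t,0\}$, and $0^0=1$.
We write $\mcl P(\mcl X)$ for the distributions on $\mcl X$, and $\hat P_{\bs y}$, $\hat P_{\bs x\bs y}$ for the type of a sequence and of a pair of sequences.
There are at most $\kappa_n\triangleq(n+1)^{|\mcl X||\mcl Y|}$ joint types.
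The joint law $Q(a)W(b|a)$ is denoted by $QW$, and $I(P)$ is the mutual information of a joint law $P$.
For a function $f$ on $\mcl Y$, let $f^n(\bs y)=\prod_if(y_i)$; likewise $W^n(\bs y|\bs x)=\prod_iW(y_i|x_i)$.

\section{Code Construction}\label{sec:code}

Fix $Q,\alpha\in\mcl P(\mcl X)$, a rate $R>0$ and a threshold $\Delta$.
For $n\ge2$, let
\begin{equation}
 T\triangleq\max\{R,\Delta\},\qquad \delta\triangleq n^{-1/3}.
\end{equation}
All codewords are drawn independently.

\emph{Special message:} The letters of $\bs X_1$ are i.i.d.\ with law $\alpha$.

\emph{Ordinary messages:} For $m\ge2$, the letters of $\bs X_m$ are i.i.d.\ with law $Q$.

For $\bs x\in\mcl X^n$, define
\begin{equation}
 \mcl A(\bs x)\triangleq\big\{\bs y:\ I(\hat P_{\bs x\bs y})\ge T+\delta\big\},
\end{equation}
and let $\mcl B(\bs x)$ be the set of $\bs y$ such that
\begin{equation}
 \hat P_{\bs x\bs y}(a,b)\ge(1-\delta)\,\alpha(a)\hat P_{\bs y}(b)
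 \quad\text{for all }a,b.
 \label{eq:B}
\end{equation}
The decoder outputs the smallest $m\ge2$ for which
\begin{equation}
 \bs y\in\mcl A(\bs x_m)\cap\mcl B(\bs x_1),
 \label{eq:decoder}
\end{equation}
and outputs $1$ if there is none.
This rule does not involve $W$.

Condition~\eqref{eq:B} asks that, among the positions where the output is $b$, each input letter $a$ take nearly its full share $\alpha(a)$.
This is what we expect of $\bs X_1$ when an ordinary message is sent, since $\bs X_1$ is then independent of the output.

\section{Main Results}

As in~\cite{MG}, let
\begin{equation}
 \widehat{\mcl J}_\alpha\triangleq\min_{P\in\mcl P(\mcl Y)}\ \sum_{a:\,\alpha(a)>0}\alpha(a)\,D\big(P\|W(\cdot|a)\big),
 \label{eq:J}
\end{equation}
which may be infinite.
The following is the main theorem of~\cite{MG}, including its extension there to channels with zero entries.

\begin{theorem}[{\cite[Thm.~1]{MG}}]\label{thm:main}
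Let $W$ be a DMC, let $Q,\alpha\in\mcl P(\mcl X)$, and suppose that $0<R<I(QW)$ and $\Delta<I(QW)$.
Then some sequence of rate-$R$ codes, with a decoding rule that does not depend on $W$, satisfies $p_{\mathrm o}\to0$ and
\begin{equation}
 E_{\mathrm s}\ge\widehat{\mcl J}_\alpha+[\Delta-R]^+.
 \label{eq:main}
\end{equation}
\end{theorem}

In our proof, the channel enters the special-message bound only through the weighted geometric mean of its rows and the total mass of this mean,
\begin{equation}
 g(b)\triangleq\prod_{a\in\mcl X}W(b|a)^{\alpha(a)},\qquad Z\triangleq\sum_{b\in\mcl Y}g(b).
\end{equation}
It is known that $\widehat{\mcl J}_\alpha=-\log Z$~\cite[Prop.~7]{Umlaut}.
We need only the inequality $\widehat{\mcl J}_\alpha\le-\log Z$, which we verify directly.

The proof of Theorem~\ref{thm:main}, like that in~\cite{MG}, ends by picking a codebook that is good for the given channel.
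One more averaging step removes this dependence on $W$ too.

\begin{proposition}\label{prop:all}
Given the alphabets, $Q$, $\alpha$, $R>0$ and $\Delta$, there is a single sequence of deterministic rate-$R$ encoders and decoders that satisfies $p_{\mathrm o}\to0$ and~\eqref{eq:main} for every DMC $W$ with $I(QW)>\max\{R,\Delta\}$.
\end{proposition}

\begin{remark}
The proof gives a finite-length bound on $p_{\mathrm s}$, stated in~\eqref{eq:ps}.
With the decoder~\eqref{eq:decoder}, it holds for every $n\ge2$, every codebook and every DMC.
The hypotheses on $I(QW)$ serve only the ordinary messages.
\end{remark}

\section{Numerical Examples}

Two binary-input channels, with $\alpha$ uniform, show how the test~\eqref{eq:B} acts.

On a binary symmetric channel with crossover probability $\varepsilon$, any $\bs y\in\mcl B(\bs x_1)$ agrees with $\bs x_1$ in at least $(1-\delta)n/2$ places and differs from it in at least $(1-\delta)n/2$ places.
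Its likelihood is thus at most $[\varepsilon(1-\varepsilon)]^{(1-\delta)n/2}$.
Here $Z=2\sqrt{\varepsilon(1-\varepsilon)}$, and the value $\varepsilon=0.11$ used in~\cite{MG} gives $-\log Z\approx0.469$ nats, or $0.676$ bits.

On a binary erasure channel, \eqref{eq:B} requires any unerased output letter that occurs to appear opposite both input letters of $\bs x_1$.
When $\bs x_1$ is sent, this rules out every output except the all-erasure word, which lies in no $\mcl A(\bs x_m)$.
Hence $p_{\mathrm s}=0$.

\section{Proofs}

We use Hoeffding's inequality~\cite{Hoeffding} in the following form.
If $\bar U$ is the average of $n$ i.i.d.\ variables with values in an interval of length one, then for $t>0$ each of the events $\bar U\ge\mathbb E\bar U+t$ and $\bar U\le\mathbb E\bar U-t$ has probability at most $e^{-2nt^2}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta_n\triangleq\kappa_ne^{-n\delta}=\kappa_ne^{-n^{2/3}}$, so that $\eta_n\to0$.
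We claim that for every $\bs x\in\mcl X^n$ and every $f:\mcl Y\to[0,\infty)$,
\begin{equation}
 \sum_{\bs y\in\mcl A(\bs x)}f^n(\bs y)\le\eta_ne^{-nT}\Big(\sum_bf(b)\Big)^n.
 \label{eq:key}
\end{equation}
By homogeneity we may assume that $f$ is a distribution.
Let $\bs y\in\mcl A(\bs x)$, and let $V(b|a)$ be the conditional law of $\hat P_{\bs x\bs y}$, with uniform rows for letters absent from $\bs x$.
Since $D(\hat P_{\bs y}\|f)\ge0$,
\begin{align}
 f^n(\bs y)\le\hat P_{\bs y}^{\,n}(\bs y)&=e^{-nI(\hat P_{\bs x\bs y})}\,V^n(\bs y|\bs x)\notag\\
 &\le e^{-n(T+\delta)}\,V^n(\bs y|\bs x).
\end{align}
At most $\kappa_n$ channels $V$ occur, and each $V^n(\cdot|\bs x)$ has total mass one.
Summing over $\bs y$ proves~\eqref{eq:key}.

\emph{Special message:}
Fix any codebook.
For $w\in[0,1]$, the power $w^t$ is nonincreasing in $t\ge0$.
Hence~\eqref{eq:B} gives, for every $\bs y\in\mcl B(\bs x_1)$,
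\begin{align}
 W^n(\bs y|\bs x_1)&=\prod_{a,b}W(b|a)^{n\hat P_{\bs x_1\bs y}(a,b)}\notag\\
 &\le\prod_{a,b}W(b|a)^{n(1-\delta)\alpha(a)\hat P_{\bs y}(b)}\notag\\
 &=\prod_{i=1}^ng(y_i)^{1-\delta}.
 \label{eq:pointwise}
\end{align}
The special message is missed only if~\eqref{eq:decoder} holds for one of the at most $e^{nR}$ ordinary messages.
By~\eqref{eq:pointwise}, and by~\eqref{eq:key} with $f=g^{1-\delta}$,
\begin{equation}
 p_{\mathrm s}\le\eta_n\,e^{-n(T-R)}\Big(\sum_bg(b)^{1-\delta}\Big)^n.
 \label{eq:ps}
\end{equation}
If $Z=0$, then $p_{\mathrm s}=0$ and~\eqref{eq:main} holds.
Otherwise, the sum in~\eqref{eq:ps} tends to $Z$ and $T-R=[\Delta-R]^+$, so $E_{\mathrm s}\ge-\log Z+[\Delta-R]^+$.
Taking $P=g/Z$ in~\eqref{eq:J} shows that
\begin{equation}
 \widehat{\mcl J}_\alpha\le\sum_{b:\,g(b)>0}P(b)\log\frac{P(b)}{g(b)}=-\log Z.
\end{equation}
Thus every sequence of codebooks satisfies~\eqref{eq:main}.

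\emph{Ordinary messages:}
Draw the codebook as in Section~\ref{sec:code} and send $m\ge2$.
The output $\bs Y$ is i.i.d.\ with law $P_Y$, the output marginal of $QW$, and is independent of all codewords other than $\bs X_m$.
An error requires one of three events.

(i) $\bs Y\in\mcl A(\bs X_{m'})$ for some $m'\notin\{1,m\}$.
Conditioning on $\bs X_{m'}$ and using~\eqref{eq:key} with $f=P_Y$, we bound the probability of this union by $e^{nR}\eta_ne^{-nT}\le\eta_n$.

(ii) $\bs Y\notin\mcl A(\bs X_m)$.
As $I$ is continuous and $T<I(QW)$, there is $\gamma>0$ such that $I(P)\ge T+\gamma$ whenever $\|P-QW\|_\infty\le\gamma$.
Once $\delta\le\gamma$, Hoeffding's inequality for the entries of $\hat P_{\bs X_m\bs Y}$ bounds the probability by $2|\mcl X||\mcl Y|e^{-2n\gamma^2}$.

(iii) $\bs Y\notin\mcl B(\bs X_1)$, that is, for some pair $(a,b)$,
\begin{equation}
 \hat P_{\bs X_1\bs Y}(a,b)-(1-\delta)\alpha(a)\hat P_{\bs Y}(b)<0.
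 \label{eq:fail}
\end{equation}
Put $\mu=\alpha(a)P_Y(b)$.
If $\mu=0$, the subtracted term vanishes almost surely and~\eqref{eq:fail} has probability zero.
If $\mu>0$, note that the left side is the average of the i.i.d.\ variables
\[
 \mathbf 1\{Y_i=b\}\big(\mathbf 1\{X_{1,i}=a\}-(1-\delta)\alpha(a)\big),
\]
which have mean $\delta\mu$ and lie in an interval of length one.
So~\eqref{eq:fail} has probability at most $e^{-2n\delta^2\mu^2}=e^{-2\mu^2n^{1/3}}$.

Adding these bounds, we find $c>0$, depending on $W$ and the design parameters, such that
\begin{equation}
 \mathbb E[p_{\mathrm o}]\le e^{-cn^{1/3}}\quad\text{for all large }n.
 \label{eq:po}
\end{equation}
For each $n$, choose a codebook with $p_{\mathrm o}\le\mathbb E[p_{\mathrm o}]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
We average over joint types, as in the packing lemma of~\cite[Ch.~10]{CK}.
Given a codebook and a joint type $P$, let $N_P$ count the pairs $(m,\bs y)$ with $m\ge2$ and $\hat P_{\bs x_m\bs y}=P$ for which $\bs y$ is not decoded as $m$.
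These counts do not involve the channel, and for every $W$,
\begin{equation}
 p_{\mathrm o}=\frac1{\mathrm M_n-1}\sum_PN_P\prod_{a,b}W(b|a)^{nP(a,b)}.
 \label{eq:linear}
\end{equation}
The sum of $N_P/\mathbb E[N_P]$ over the types with $\mathbb E[N_P]>0$ has mean at most $\kappa_n$.
Choose a codebook of positive probability for which this sum is at most $\kappa_n$.
It satisfies $N_P\le\kappa_n\mathbb E[N_P]$ for all $P$, including those with $\mathbb E[N_P]=0$.
By~\eqref{eq:linear}, it has $p_{\mathrm o}\le\kappa_n\mathbb E[p_{\mathrm o}]$ for all $W$ simultaneously.
Since $\kappa_n$ is polynomial in $n$, \eqref{eq:po} gives $p_{\mathrm o}\to0$ whenever $I(QW)>T$.
Finally, \eqref{eq:main} was proved for every sequence of codebooks.
\end{proof}

\end{document}
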